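# The Cost of User Error in the Indistinguishability Query: An Infinite Staircase for Deterministic Pairwise Questions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The indistinguishability query (Lall, ICDE 2024) returns every tuple within a factor $1+\epsilon$ of a user's optimum. We ask how many questions it takes when the utility is linear, artificial tuples are allowed, and the user may err adversarially within a factor $1+\delta$. An output has *slack* $c$ if it omits no wanted tuple and its extra tuples miss the cutoff by at most a factor $(1+\delta)^c$. Slack below 2 is impossible.**

For fixed $\epsilon>0$, $0<\delta\le1$ and $c$, we show that the worst-case cost of deterministic algorithms that display pairs forms an infinite staircase, with steps at $c=2,3,3.5,3.75,\dots$. Strictly inside the $k$-th step, the cost for $n$ tuples is $n^{1+1/k}$, up to a logarithmic factor. The lower bounds use $d=n$ attributes and allow arbitrary artificial tuples. Displaying a third tuple, or randomizing, makes the cost nearly linear for every $c>3$. Neither removes the quadratic cost for $c<3$.

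For databases of unbounded size, we match the lower bounds as functions of $d$, up to logarithmic factors, on the first two steps, above slack 4, and for randomized algorithms above slack 3.

***Index Terms*—multi-criteria decision-making, user interaction, imprecise comparisons, lower bounds**

## I. Introduction

Suppose that Bob is looking for an apartment and wants to see every listing that is nearly as good as his favorite. He cannot write down his utility function, but he can choose between hypothetical apartments. When two of them are within 5% in value, he may choose the worse one. How many choices must he make before the system can give him a reliable list?

Lall [1] formalized this task as the indistinguishability query. For a user with error $\delta$ who sees $s$ tuples at a time in $d$ dimensions, he gave an algorithm with additive error $O(d\delta s)$. He asked whether artificial tuples permit a closer guarantee, and what the limits of user error are.

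We show that the cost depends on the exact multiple of $\delta$ that Bob will tolerate. We call this multiple the slack. Table I gives the tradeoff.

| Slack $c$ | Pairs, deterministic | Triples, deterministic | Pairs, randomized |
|---|---|---|---|
| $c<2$ | impossible | impossible | impossible |
| $2<c<3$ | $n^2$ | $n^2$ | $n^2$ |
| $3<c<3.5$ | $n^{3/2}$ | $n$ | $n$ |
| $3.5<c<3.75$ | $n^{4/3}$ | $n$ | $n$ |
| $4-2^{2-k}<c<4-2^{1-k}$, $k\ge2$ | $n^{1+1/k}$ | $n$ | $n$ |
| $c>4$ | $n$ | $n$ | $n$ |

TABLE I: Worst-case number of questions over databases of $n$ tuples in any dimension, for fixed $\epsilon,\delta,c$. All bounds are tight up to logarithmic factors.

The guarantee in [1] weakens as $s$ grows. Table I shows that a third tuple can nevertheless save a polynomial factor. Bob's answers on pairs can form cycles, whereas one choice from a triple commits him to a tuple that is nearly as good as both of the others.

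**Contributions:** All results assume linear utilities, artificial tuples and fixed $\epsilon,\delta,c$.

- We prove that slack $c<4-2^{1-k}$ requires $\Omega(d^{1+1/k}/\log^{1-1/k}d)$ deterministic pairwise questions on a database of $d$ tuples in $d$ dimensions. For $k=1$ this extends to randomized algorithms and any fixed $s$.
- We give a deterministic algorithm with $O(n^{1+1/k})$ pairwise questions for $c>4-2^{2-k}$.
- We give a deterministic algorithm with $O(n)$ three-way questions for $c>3$.
- We give pairwise algorithms whose cost is independent of $n$. They ask $O(d^2)$, $O(d^{3/2}\sqrt{\log d})$ and $O(d\log\log d)$ questions for slack above 2, 3 and 4, respectively. With randomization, $O(d\log d)$ questions suffice above 3.

We do not determine the deterministic pairwise cost as a function of $d$ alone for $3.5<c<4$.

**Organization:** Section II reviews earlier work. Section III sets up the model and treats small slack. Section IV proves the staircase lower bound. Sections V and VI give algorithms with costs in terms of $n$ and $d$, and Section VII concludes.

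## II. Related Work

**Interactive queries.** Learning weights by searching with artificial tuples goes back to interactive regret minimization [2], and real tuples are used in [3]. Our model is that of [1], whose impossibility theorem concerns real tuples only. Liao et al. [4] study high-dimensional data with sparse utilities. They also describe the Breakpoint algorithm of Do et al., which compares two attributes at a time. Chen and Wong [5] find a best tuple under random and persistent errors.

**Imprecise comparisons.** The closest lower bounds are due to Ajtai, Feldman, Hassidim and Nelson [6], whose error model is ours on a logarithmic scale. They show that error 2 is the best possible for deterministic maximum finding. They also show that deterministic sorting with fixed integer error $k\ge2$ takes $\Theta(n^{1+1/2^{k-1}})$ comparisons. Randomization helps in that model too [6], [7].

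We borrow two ideas from [6]: an adversary that handicaps items according to their history, and round-robins within small groups. Their algorithms compare only input items. Ours may rescale and mix items, so our adversary must handle mixtures of every size. The resulting thresholds are fractional and accumulate at a finite value.

**Noisy linear queries.** Filmus, Moran and Nesterova [8] reconstruct a point from linear queries with bounded adversarial noise. They measure Euclidean error, for which approaching the optimal accuracy takes exponentially many queries in $d$.

**Games and online learning.** Using a mixture as a winner is the idea behind maximal lotteries [9]. Our randomized algorithm is inspired by the sampling method for antisymmetric games in [10]. Section VI also uses regularized-leader learning [11] and an inequality for reciprocal matrices [12]. We include proofs of both in the form we need.

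## III. Definitions

A database is a set $D\subset[0,1]^d$ of $n$ tuples, with $d\ge2$. The user has a fixed unknown vector $u\in\mathbb R_+^d$, and we assume that $\mathrm{OPT}=\max_{p\in D}u\cdot p$ is positive. The wanted set is
$$\mathcal I=\{p\in D:(1+\epsilon)\,u\cdot p\ge \mathrm{OPT}\}.$$
The parameters $\epsilon>0$ and $0<\delta\le1$ are known. We write $\rho=1+\delta$ and
$$c_k=4-2^{2-k},\qquad\text{so that}\qquad(c_1,c_2,c_3,c_4,\dots)=(2,3,3.5,3.75,\dots).$$
Let $E_d=\{e_1,\dots,e_d\}$ be the database of unit vectors.

**Definition 1 (Slack).** *A set $S\subseteq D$ has slack $c$ if $\mathcal I\subseteq S$ and $(1+\epsilon)\rho^c\,u\cdot p\ge\mathrm{OPT}$ for all $p\in S$.*

In [1], $u$ is normalized so that $\max_hu_h=1$. A set $S\supseteq\mathcal I$ is then an $\alpha$-approximation if $\mathrm{OPT}-(1+\epsilon)u\cdot p\le\alpha$ for all $p\in S$. Our bounds translate directly to that measure.

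**Observation 1.** *Slack $c$ gives an $\alpha$-approximation with $\alpha=(1-\rho^{-c})\mathrm{OPT}\le c\delta\,\mathrm{OPT}$. On $E_d$, slack $c$ is equivalent to $(1-\rho^{-c})$-approximation.*

### A. User Interaction

A question displays at most $s$ tuples, which need not belong to $D$. An answer $a$ is *legal* for $u$ if $\rho\,u\cdot a\ge u\cdot b$ for every displayed $b$. The user may give any legal answer, and the choice may depend on the history. Scaling all displayed tuples by one factor preserves legality, so we allow any tuples in $\mathbb R_+^d$.

We count questions in the worst case and assume exact real computation. Asymptotic notation hides dependence on $\epsilon,\delta,c$ and $k$.

### B. Impossibility Results for Small Slack

Split the attributes into two *sides* $A^+$ and $A^-$, of sizes $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$. Let $v$ equal $1$ on $A^+$ and $1/(1+\epsilon)$ on $A^-$. For the user $v$, every tuple of $E_d$ must be output.

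**Theorem 1.** *Suppose that a randomized algorithm asks at most $q$ questions of size $s$ and, for every user, achieves slack $c$ on $E_d$ with probability at least $2/3$. Then $c\ge2$ and $s^q\ge\frac23(2^d-1)$. If $c<3$, then*
$$q\ge\frac{(3-c)\lfloor d^2/4\rfloor}{72(s-1)}.$$

*Proof.* The $2^d-1$ nonzero users in $\{0,1\}^d$ require different outputs. Each setting of the coins permits at most $s^q$ outputs, which gives the bound on $s^q$.

Obtain $w$ from $v$ by dividing the weights on $A^-$ by $\rho$. The *default answer* is the displayed tuple that is best for $w$, with a fixed rule for ties. It is legal for $v$, since $w\le v\le\rho w$. It is likewise legal for the user obtained by dividing the weights on $A^-$ by $\rho$ once more. If $c<2$, that user forbids every $e_i$ with $i\in A^-$, while $v$ requires them. Hence $c\ge2$.

Now let $c<3$ and $t=c/3$. For $j\in A^+$ and $i\in A^-$, obtain $u^{ji}$ from $w$ by multiplying $w_j$ by $\rho^t$ and $w_i$ by $\rho^{-t}$. Since $1+2t>c$, this user forbids $e_i$.

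Suppose that a displayed tuple $b$ makes the default answer $a$ illegal for $u^{ji}$. Put $\beta_j=w_jb_j/(w\cdot a)$ and $\gamma_i=w_ia_i/(w\cdot a)$, so that $\sum_j\beta_j\le1$ and $\sum_i\gamma_i\le1$. By convexity in $\gamma_i$,
$$\rho<\frac{1+(\rho^t-1)\beta_j}{1-(1-\rho^{-t})\gamma_i}\le\bigl(1+(\rho^t-1)\beta_j\bigr)\bigl(1+(\rho^t-1)\gamma_i\bigr).$$
Each factor is at most $\rho^t$, so each exceeds $\rho^{1-t}\ge1+(1-t)\delta/2$. One of them exceeds $\sqrt\rho\ge1+\delta/3$. Thus both $\beta_j$ and $\gamma_i$ exceed $(1-t)/2$, and one exceeds $1/3$. For a given $b$, at most $8/(1-t)=24/(3-c)$ pairs $(j,i)$ qualify.

Let every user give the default answer whenever it is legal. With the same coins, the runs for $v$ and $u^{ji}$ agree until a default answer is illegal for $u^{ji}$. The probabilities that these runs output $e_i$ differ by at least $1/3$. So the run for $v$ rules out each pair $(j,i)$ with probability at least $1/3$. It rules out at most $24q(s-1)/(3-c)$ pairs in total, and there are $\lfloor d^2/4\rfloor$ pairs. □

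## IV. The Lower Bound for Pairs

Fix $k\ge2$ and $c<c_{k+1}=4-g$, where $g=2^{1-k}$. Consider a deterministic algorithm that achieves slack $c$ on $E_d$ with $q$ pairwise questions. By padding, we may assume that it asks exactly $q\ge d$ questions. We may also assume that it never displays the zero tuple, since the other tuple would always be a legal answer.

We will give answers that are legal for $v$. Afterwards we will construct a second user for whom the same answers are legal but some tuple is forbidden. The second user raises one weight on $A^+$ and lowers one on $A^-$. Attributes linked to those two by the questions move by geometrically decreasing amounts.

Choose constants $1<\sigma<\rho$ and $\kappa>0$ with
$$\sigma^{4-g}>\rho^c,\qquad \sigma\le\rho(1-64k\kappa).$$
Set
$$\Lambda=\frac{18k}{\kappa},\quad W_0=\frac qd,\quad L=\ln(3d),\quad M=5\Lambda^2LW_0,\quad K_l=\Lambda W_0M^l.$$

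### A. Ranks

An *occurrence* is a displayed tuple $a$ together with an attribute $h$ such that $a_h>0$. Its *mass* is $v_ha_h/(v\cdot a)$, so each tuple has total mass 1. The *load* $W(h)$ is $W_0$ plus the mass of all occurrences of $h$ so far, including those in the current question. The final loads sum to $3q$.

When a question is asked, each of its occurrences receives a permanent *rank*. This is the least $\nu\in\{0,\dots,k-2\}$ for which its mass is at least $W(h)/K_\nu$, or $k-1$ if there is no such $\nu$. For an occurrence of rank $\nu$ we write $\varphi=2^{-\nu}$. A question *names* $h$ if it contains an occurrence of $h$ of rank 0.

**Observation 2.** *A question names at most $2\Lambda$ attributes. For $\nu\le k-2$, each attribute has an occurrence of rank $\nu$ in at most $LK_\nu$ questions.*

*Proof.* An occurrence of rank 0 has mass at least $W_0/K_0=1/\Lambda$. A question containing an occurrence of $h$ of rank $\nu$ increases $\ln W(h)$ by at least $1/K_\nu$. The load always lies in $[W_0,3dW_0]$. □

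### B. Answering the Questions

A *profile* is a function $z$ from the attributes to $[g/2,2]$. It defines the user
$$u^z_h=\begin{cases}v_h\,\sigma^{z(h)-g/2}&h\in A^+,\\ v_h\,\sigma^{g/2-z(h)}&h\in A^-.\end{cases}$$

**Definition 2.** *A profile fits a question if one can discard occurrences of total mass at most $2k\kappa$ from each tuple so that the remaining occurrences satisfy one of the following.*

- *Type $+$: $\varphi\le z\le2\varphi$ on $A^+$, and $z=g$ on $A^-$.*
- *Type $-$: $\varphi\le z\le2\varphi$ on $A^-$, and $z=g$ on $A^+$.*
- *Type $0$: $z\le1$, and each side has a number $t\in[g/2,1]$ such that, on that side, $z\le\varphi+t$ at every rank and $z\ge t$ at rank 0.*

The constant profile $g/2$ defines $v$ and fits every question with type 0. Whether a profile fits a question depends only on that question and the earlier ones.

**Lemma 1.** *Every question has an answer that is legal for all the profiles that fit it.*

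*Proof.* Let $z$ and $z'$ fit the question $\{a,b\}$, and write $u=u^z$ and $u'=u^{z'}$. Obtain $a^\circ$ and $b^\circ$ by removing the occurrences discarded for either profile. The quantity $\log_\sigma(u_h/u'_h)$ equals $z-z'$ on $A^+$ and $z'-z$ on $A^-$. We claim that its values on the remaining occurrences lie in an interval of length 2. Up to symmetry there are three cases.

1. If the types are equal, then $|z-z'|\le1$.
2. If $z$ has type $+$ and $z'$ has type $-$, all values lie in $[0,2]$, because $\varphi\ge g$.
3. Suppose that $z$ has type $+$ and $z'$ has type 0, with number $t$ on $A^+$. On $A^+$ we have $z-z'\ge\varphi-(\varphi+t)=-t$. At rank 0 we have $z-z'\le2-t$, and at other ranks $z-z'\le1\le2-t$. On $A^-$ we have $z'-g\in[-g/2,1]$. So all values lie in $[-t,2-t]$.

All ratios $u_h/v_h$ and $u'_h/v_h$ lie in $[1/4,4]$. We removed mass at most $4k\kappa$ from each tuple, so we removed at most a $64k\kappa$ fraction of its utility for either user. By the claim,
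$$\frac{u\cdot b}{u\cdot a}\cdot\frac{u'\cdot a}{u'\cdot b}\le\frac1{(1-64k\kappa)^2}\cdot\frac{u\cdot b^\circ}{u'\cdot b^\circ}\cdot\frac{u'\cdot a^\circ}{u\cdot a^\circ}\le\frac{\sigma^2}{(1-64k\kappa)^2}\le\rho^2.$$
If $a$ were illegal for some fitting profile $z$ and $b$ for some fitting profile $z'$, the left side would exceed $\rho^2$. □

The adversary always gives such an answer. The answers are legal for $v$, so the algorithm must output all of $E_d$.

### C. Constructing the Second User

The whole interaction is now fixed. Call a set of attributes *heavy* in a question if it has mass greater than $\kappa$ in one of the two tuples. For each attribute $j$, let $N_0(j)=\{j\}$. For $0\le l\le k-2$, obtain $N_{l+1}(j)$ from $N_l(j)$ by adding

(a) every attribute with an occurrence of rank $l$ in a question that names $j$, and

(b) every attribute named by a question in which $N_l(j)$ is heavy.

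Let $N_k(j)$ be the set of all attributes. Define $z^j(h)=2^{1-l}$, where $l$ is least with $h\in N_l(j)$. Thus $z^j(j)=2$ and $z^j\ge g$.

**Lemma 2.** *Let $l\le k-1$. Each attribute belongs to $N_l(j)$ for at most $M^l$ values of $j$. In each question, $N_l(j)$ is heavy for at most $2M^l/\kappa$ values of $j$.*

*Proof.* The first claim implies the second, because the masses of the sets $N_l(j)$ in one tuple then sum to at most $M^l$.

The first claim is clear for $l=0$. Suppose that it holds for $l\le k-2$, and fix an attribute $h$. By Observation 2, rule (a) adds $h$ for at most $LK_l\cdot2\Lambda$ values of $j$. Rule (b) adds it for at most $LK_0\cdot2M^l/\kappa$ values. So the count for $l+1$ is at most
$$M^l\left(1+2\Lambda^2LW_0+2\Lambda LW_0/\kappa\right)\le M^{l+1}.\qquad\square$$

Call $j$ *good* if the final loads of the attributes in $N_l(j)$ sum to at most $\kappa K_l$ for every $l\le k-2$. Call a pair $(j,i)\in A^+\times A^-$ *spoiled* if some question names $j$ while $N_{k-1}(i)$ is heavy in it, or names $i$ while $N_{k-1}(j)$ is heavy in it.

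**Lemma 3.** *Let $j\in A^+$ and $i\in A^-$ be good, and let $(j,i)$ be unspoiled. Then the profile $z$ that equals $z^j$ on $A^+$ and $z^i$ on $A^-$ fits every question.*

*Proof.* Fix a question. An occurrence of $h$ of rank $\nu\ge1$ has mass less than $W(h)/K_{\nu-1}$, and loads only grow. Since $j$ is good, the occurrences of rank $\nu$ in $N_{\nu-1}(j)$ have mass at most $\kappa$ in each tuple. Discard them for each $\nu\ge1$, and do the same for $i$. This removes mass at most $2(k-1)\kappa$ from each tuple. Every remaining occurrence satisfies $z\le2\varphi$, the case of rank 0 being automatic.

Suppose that the question names $j$. Then $z\ge\varphi$ on $A^+$. This follows from rule (a) at ranks up to $k-2$, and from $z\ge g$ at rank $k-1$. The set $N_{k-1}(i)$ is not heavy, so we may discard its occurrences. This leaves $z=g$ on $A^-$, and $z$ has type $+$. Symmetrically, $z$ has type $-$ if the question names $i$.

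Suppose that it names neither. Then $z\le1$ at rank 0, and $z\le2\varphi\le1$ at other ranks. Let $l\le k$ be least such that $N_l(j)$ is heavy, and put $t=2^{-l}\in[g/2,1]$. If $l\ge1$, discard the occurrences in $N_{l-1}(j)$, which have mass at most $\kappa$ in each tuple. On $A^+$ we now have
$$z\le\min(2\varphi,2t)\le\varphi+t.$$
At rank 0 on $A^+$ we have $z\ge t$. This follows from rule (b) if $l\le k-2$, and from $z\ge g\ge t$ otherwise. Treating $i$ and $A^-$ in the same way shows that $z$ has type 0.

In every case, the discarded mass is at most $2k\kappa$ per tuple. □

**Theorem 2.** *For fixed $k\ge1$ and $c<c_{k+1}$, every deterministic algorithm that displays pairs and achieves slack $c$ on $E_d$ asks $\Omega(d^{1+1/k}/\log^{1-1/k}d)$ questions in the worst case.*

*Proof.* Theorem 1 covers $k=1$, so let $k\ge2$. By Lemma 2, the total loads of the sets $N_l(j)$ sum over $j$ to at most $3qM^l$. For each $l\le k-2$, the condition for being good therefore fails for at most $3qM^l/(\kappa K_l)=d/(6k)$ attributes. Each side has at least $d/3$ attributes, so it has at least $d/6$ good ones.

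By Observation 2 and Lemma 2, a question spoils at most $4\Lambda M^{k-1}/\kappa$ pairs. Suppose that
$$4q\Lambda M^{k-1}/\kappa<d^2/36.$$
Then some pair $(j,i)$ of good attributes is unspoiled. By Lemmas 1 and 3, every answer was legal for the corresponding user $u=u^z$. For this user,
$$u_j/u_i=(1+\epsilon)\sigma^{4-g}>(1+\epsilon)\rho^c.$$
The algorithm output $e_i$, which contradicts slack $c$.

Hence $qM^{k-1}=\Omega(d^2)$. Substituting $M=O((q/d)\log d)$ gives $q^k=\Omega(d^{k+1}/\log^{k-1}d)$. For large $d$ this forces $q>d$, so the padding was harmless. □

## V. Matching Algorithms

### A. Preprocessing

Throughout, $\eta>0$ is a sufficiently small constant and $\tau=\rho^{1+\eta}$. We first remove zero and tiny weights.

**Lemma 4.** *After $m-1$ pairwise questions, achieving slack $c+\eta$ reduces to achieving slack $c$ on an instance with $m$ positive weights and a slightly larger constant $\epsilon$. The new instance can take either of two forms:*

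- *(T) $m=n$, the database is $E_n$, and any two weights have ratio $O(1)$.*
- *(A) $m=d$, and any two weights have ratio $O(d)$.*

*Each question about the new instance costs one question of the same size.*

*Proof.* For (T), let $b_1,\dots,b_m$ be the tuples of $D$, and let $\omega=1$. For (A), let $b_h=(\max_{p\in D}p_h)e_h$ and $\omega=d$. In both cases $u\cdot b_h\le\mathrm{OPT}$. Each tuple of $D$ is a nonnegative combination of the $b_h$ with coefficient sum at most $\omega$. These coefficient vectors form the new database.

Start with $b^*=b_1$. Compare each later $b_h$ with $\rho b^*$, and replace $b^*$ by $b_h$ if $b_h$ is chosen. The utility of $b^*$ never decreases, and at the end $u\cdot b_h\le\rho^2u\cdot b^*$ for all $h$. In particular, $u\cdot b^*>0$.

For a constant $\gamma>0$, put $b'_h=b_h+(\gamma/\omega)b^*$. The new weights are $u\cdot b'_h$, and their ratios are at most $1+\rho^2\omega/\gamma$. To display a new tuple $a$, we display $\sum_ha_hb'_h$.

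Each database tuple has gained between $0$ and $\gamma\,\mathrm{OPT}$ in utility. With $1+\epsilon'=(1+\epsilon)(1+\gamma)$, the new wanted set therefore contains the old one. Any $p$ in an output of slack $c$ for the new instance satisfies
$$(1+\epsilon')\rho^c(u\cdot p+\gamma\,\mathrm{OPT})\ge\mathrm{OPT}.$$
For small enough $\gamma$, this gives slack $c+\eta$ in the old instance. □

From now on, $u$, $D$ and $\epsilon$ refer to the new instance. To *measure* $a$ against $b$ is to find a number $X(a,b)$ within a factor $\tau$ of $u\cdot a/u\cdot b$. We do this by binary search, as in [1], [2].

Let $y=\log_\rho(u\cdot a/u\cdot b)$, and compare $a$ with $\rho^tb$. Choosing $a$ implies $y\ge t-1$, and the other answer implies $y\le t+1$. Bisection thus maintains an interval within distance 1 of $y$, and we stop when its length is $2\eta$ or less. If $y$ is initially known to lie in an interval of length $B$, this takes $O(\log(2+B))$ questions.

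**Observation 3.** *Suppose that we know numbers $Y_p$ with*
$$\frac{u\cdot p}{\mathrm{OPT}}\le Y_p\le\tau^r\,\frac{u\cdot p}{\mathrm{OPT}}\qquad(p\in D).$$
*Then $S=\{p:(1+\epsilon)Y_p\ge1\}$ has slack $r(1+\eta)$. The left inequality alone gives $\mathcal I\subseteq S$.*

### B. Pairs

We use form (T). For a block $B$ of attributes, let $\mu_B=\max_{h\in B}u_h$. A *proxy of radius $R$* for $B$ is a tuple $a$ with $\mu_B\le u\cdot a\le\tau^R\mu_B$. The next lemma merges blocks while moving the radius only halfway toward 2.

**Lemma 5.** *Let the blocks $B_1,\dots,B_K$ have proxies $a_1,\dots,a_K$ of radius $R$. Then $K|B|$ measurements give a proxy of radius $1+R/2$ for their union $B$.*

*Proof.* Measure $m_{hl}=\log_\tau X(e_h,a_l)$ for all $h\in B$ and all $l$. By the minimax theorem, there are a number $\beta$ and probability vectors $\lambda,\pi$ such that
$$\sum_l\lambda_lm_{hl}\le\beta\ \text{ for all }h,\qquad\sum_h\pi_hm_{hl}\ge\beta\ \text{ for all }l.$$

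We have $u_h\le\tau^{1+m_{hl}}\,u\cdot a_l$. Take the geometric mean over $l$ with weights $\lambda$, and apply the AM–GM inequality. This gives $u_h\le u\cdot a'$ for all $h\in B$, where $a'=\tau^{1+\beta}\sum_l\lambda_la_l$. So $a'$ is a proxy of radius $1+\beta+R$.

We also have $u\cdot a_l\le\tau^{1-m_{hl}}u_h$. The same argument with weights $\pi$ gives $\mu_{B_l}\le u\cdot a_l\le u\cdot a''$ for all $l$, where $a''=\tau^{1-\beta}\sum_h\pi_he_h$. So $a''$ is a proxy of radius $1-\beta$.

The two radii are known and sum to $2+R$. We keep the proxy with the smaller one. □

**Algorithm 1** Merge$(k)$

1. Let $K=\lceil n^{1/k}\rceil$. Start with the blocks $\{h\}$, their proxies $e_h$, and $R=0$.
2. Repeat $k-1$ times: merge the blocks $K$ at a time by Lemma 5 (the last batch may be smaller), and replace $R$ by $1+R/2$.
3. For each $h$, measure every remaining proxy $a$ against $e_h$, and set $Y_{e_h}=\tau^{1+R}/\max_aX(a,e_h)$.
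4. Return the set given by Observation 3.

**Theorem 3.** *For fixed $k\ge1$ and $c>c_k$, slack $c$ can be achieved deterministically on every database with $O(n^{1+1/k})$ pairwise questions.*

*Proof.* After Step 2, at most $K$ blocks remain and $R=2-2^{2-k}$. The best remaining proxy has utility in $[\mathrm{OPT},\tau^R\mathrm{OPT}]$. Observation 3 therefore applies with $r=2+R=c_k$. The slack in the original instance is $c_k(1+\eta)+\eta$, which is at most $c$ for small $\eta$.

There are at most $knK$ measurements. Every proxy has radius at most 2, so every measured ratio lies between known positive constants. Each measurement thus costs $O(1)$ questions. □

**Example:** Take $\delta=0.05$ and the database $E_d$. By Theorems 2 and 3, the additive errors $\alpha=0.12$, $0.15$ and $0.16$ cost $d^2$, $d^{3/2}$ and $d^{4/3}$ deterministic pairwise questions, up to logarithmic factors.

### C. Triples

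Again we use form (T). Let $x_h=\log_\rho(u_h/u_1)$. These numbers lie in $[-B,B]$ for a known constant $B$.

**Algorithm 2** Triple

1. Set $S=E_n$. For all $h$, set $L_h=-B$ and $H_h=B$.
2. While some $j$ and some $e_i\in S$ satisfy $H_j-L_i>\log_\rho(1+\epsilon)+3+2\eta$, display
$$\rho^{1+\eta-H_j}e_j,\qquad e_1,\qquad\rho^{-1-\eta-L_i}e_i.$$
 - If the first is chosen, remove $e_i$ from $S$.
 - If the second is chosen, decrease $H_j$ by $\eta$.
 - If the third is chosen, increase $L_i$ by $\eta$.
3. Return $S$.

**Theorem 4.** *For fixed $c>3$, slack $c$ can be achieved deterministically on every database with $O(n)$ questions of size at most three.*

*Proof.* We show that $L_h\le x_h\le H_h$ and $\mathcal I\subseteq S$ throughout. If the first tuple is chosen, comparing it with the third gives
$$x_j-x_i\ge H_j-L_i-3-2\eta>\log_\rho(1+\epsilon),$$
so $e_i\notin\mathcal I$. If the second is chosen, comparing it with the first gives $x_j\le H_j-\eta$. If the third is chosen, comparing it with the second gives $x_i\ge L_i+\eta$.

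Each question removes a tuple or shortens an interval by $\eta$, so there are at most $n(1+2B/\eta)$ questions. When the loop ends, $S$ has slack $3+2\eta$. Lemma 4 completes the proof. □

## VI. Algorithms for Large Databases

We now give bounds that do not depend on $n$. Use form (A) and measure every $e_h$ against $e_1$, which takes $O(d\log\log d)$ questions. After rescaling the attributes by these estimates, we may assume that $x_h=\log_\tau u_h\in[-1,1]$. The utility ratio of any two nonzero tuples is then known within a factor $\tau^2$, so each further measurement costs $O(1)$ questions.

For $w\in\mathbb R^d$, a tuple $p$ in the convex hull of $D$, and a probability vector $r$, define
$$f(w)=\log_\tau\max_{p'\in D}\sum_hp'_h\tau^{w_h},\qquad J(p,r)=\sum_{h:r_h>0}r_h\log_\tau\frac{p_h}{r_h}.$$
The function $f$ is monotone, and $f(x)=\log_\tau\mathrm{OPT}$. Adding a constant to all coordinates adds that constant to $f$. The function $J$ is a negative relative entropy, so it is jointly concave and upper semicontinuous. Jensen's inequality gives
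$$r\cdot w+J(p,r)\le\log_\tau\sum_hp_h\tau^{w_h},\tag{1}$$
with equality when $r_h$ is proportional to $p_h\tau^{w_h}$. Hence $f(w)=\max_{p,r}\,(r\cdot w+J(p,r))$.

The next lemma is the standard regularized-leader bound [11]. Let $T=\lceil72\eta^{-2}\ln d\rceil$, and let a bar denote an average over $t=1,\dots,T$.

**Lemma 6.** *One can choose $(p^t,r^t)$ as a function of $w^1,\dots,w^{t-1}$ so that $J^t=J(p^t,r^t)$ is finite and, for every sequence $w^t\in[-6,6]^d$,*
$$f(\bar w)\le\overline{r^t\cdot w^t+J^t}+\eta.$$

*Proof.* Let $\lambda=36/\eta$ and
$$G_t(p,r)=r\cdot(w^1+\dots+w^t)+tJ(p,r)+\lambda\,\mathrm{Ent}(r),$$
where $\mathrm{Ent}$ is entropy in nats and $G_0=\lambda\,\mathrm{Ent}$. Choose $(p^t,r^t)$ to maximize $G_{t-1}+J$. Entropy is 1-strongly concave in the $\ell_1$ norm. So, with $y=\|r-r^t\|_1$,
$$G_t(p,r)\le\max G_{t-1}+J^t+r^t\cdot w^t+6y-\lambda y^2/2.$$
The last two terms sum to at most $18/\lambda=\eta/2$. Sum over $t$, and use $\max G_0\le\lambda\ln d\le\eta T/2$ and $\max G_T\ge Tf(\bar w)$. □

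**Theorem 5.** *On every database with $d$ attributes, the following numbers of pairwise questions suffice for fixed slack $c$.*

1. *$O(d^2)$, deterministically, for $c>2$.*
2. *$O(d^{3/2}\sqrt{\log d})$, deterministically, for $c>3$.*
3. *$O(d\log\log d)$, deterministically, for $c>4$.*
4. *$O(d\log d)$, with randomization, for $c>3$. The output always contains $\mathcal I$, and has slack $c$ with probability at least $1-d^{-2}$.*

*Proof.* In each part we apply Observation 3 and take $\eta$ small.

*Part 1.* Measure all pairs of attributes. Then $F_i=\max_{p\in D}\sum_hp_hX(e_h,e_i)$ is within a factor $\tau$ of $\mathrm{OPT}/u_i$. The numbers $Y_p=\tau\sum_ip_i/F_i$ satisfy Observation 3 with exponent 2.

*Part 2.* Split the attributes into $G$ groups of size at most $\lceil d/G\rceil$. Measure each pair within a group once. This gives estimates $X_{lh}$ of $u_l/u_h$ with $X_{lh}X_{hl}=1$ and $X_{hh}=1$.

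Fix an attribute $i$ and run Lemma 6. In round $t$, write $p=p^t$, and let $p_B$ be its restriction to a group $B$. If $p_B=0$, set $U_h=\tau^2$ for $h\in B$. Otherwise measure $p_B$ against $e_i$, and for $h\in B$ set
$$S_h=\sum_{l\in B}p_lX_{lh},\qquad U_h=\tau^2X(p_B,e_i)/S_h.$$
Since $S_h$ is within a factor $\tau$ of $u\cdot p_B/u_h$, we have $u_h/u_i\le U_h\le\tau^6$ in both cases. We take $w^t_h=\log_\tau U_h\in[-2,6]$.

For $p_B\neq0$, the sum $Z=\sum_{h\in B}p_h/S_h$ is at most 1. This is the inequality of [12]. It follows by pairing the terms $(h,l)$ and $(l,h)$ and applying AM–GM:
$$Z=\sum_{h,l\in B}\frac{p_hp_lX_{lh}}{S_h^2}\ge\sum_{h,l\in B}\frac{p_hp_l}{S_hS_l}=Z^2.$$
Consequently,
$$p\cdot U\le\tau^2\sum_{B:p_B\ne0}X(p_B,e_i)\le\tau^3\,\mathrm{OPT}/u_i.$$

Put $F_i=\tau^{f(\bar w)}$. Inequality (1) and Lemma 6 give $F_i\le\tau^{3+\eta}\mathrm{OPT}/u_i$. Monotonicity of $f$ gives $F_i\ge\mathrm{OPT}/u_i$. After doing this for every $i$, take $Y_p=\tau^{3+\eta}\sum_ip_i/F_i$, which has exponent $3+\eta$.

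We have made $O(d^2/G+dGT)$ measurements. Choose $G=\lceil\sqrt{d/\ln d}\,\rceil$.

*Part 3.* The numbers $Y_p=\tau^2\|p\|_1/\max_{p'\in D}\|p'\|_1$ have exponent 4 and need no further questions.

*Part 4.* Run Lemma 6 once. In round $t$, give attribute $h$ exactly $\lfloor dr^t_h/\eta\rfloor+1$ *slots*. The number $N$ of slots is $O(d)$. The attribute of a uniformly random slot has a distribution $\tilde r^t$ with $\|\tilde r^t-r^t\|_1\le2\eta$.

Number the slots modulo $N$, choose $y$ uniformly, and pair slot $a$ with slot $y-a$. Measure the two attributes of each pair against each other once. The *score* of a slot is $\log_\tau$ of the measured ratio of its weight to its partner's weight. Partners have opposite scores, and a slot paired with itself has score 0.

Let $w^t_h\in[-3,3]$ be the mean score of the slots of $h$. The scores sum to zero, so $\tilde r^t\cdot w^t=0$ and $r^t\cdot w^t\le6\eta$. Let $\xi^t_h\in[-1,1]$ be the mean of $x$ over the partners of the slots of $h$. Whatever legal answers are given,
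$$x_h\le w^t_h+\xi^t_h+1.$$

Given the earlier rounds, each slot's partner is uniform. So $\xi_h^t$ has conditional mean $\tilde r^t\cdot x\le r^t\cdot x+2\eta$. By the Azuma–Hoeffding inequality, with probability at least $1-de^{-\eta^2T/2}\ge1-d^{-2}$, every $h$ satisfies
$$x_h\le\bar w_h+\overline{r^t\cdot x}+1+3\eta.$$
In that event, Lemma 6, inequality (1) and concavity of the logarithm give
$$\log_\tau\mathrm{OPT}\le\overline{r^t\cdot x+J^t}+1+10\eta\le\log_\tau(u\cdot\bar p)+1+10\eta.$$

Finally, measure each $e_h$ against $\bar p$, and set $Y_p=\tau\sum_hp_hX(e_h,\bar p)$. Since $\bar p$ lies in the convex hull of $D$, we always have $Y_p\ge u\cdot p/\mathrm{OPT}$. In the event above, the upper bound of Observation 3 holds with exponent $3+10\eta$. □

By Theorems 1 and 2, these bounds are optimal up to logarithmic factors for $2<c<3$, $3<c<3.5$, $c>4$ and $c>3$, respectively. Applying Theorem 5 to form (T) replaces $d$ by $n$ and gives the remaining entries of Table I.

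## VII. Conclusion

For every fixed slack other than $c_1,c_2,\dots$ and 4, we have determined the worst-case cost of the indistinguishability query as a function of the database size, up to logarithmic factors. Deterministic pairwise interaction has infinitely many thresholds between slack 3 and slack 4. A third displayed tuple removes them, and so does randomization.

Three questions remain. (1) For $c_k<c<c_{k+1}$ with $k\ge3$ and unbounded $n$, the deterministic pairwise exponent of $d$ lies between $1+1/k$ and $3/2$. What is its value? (2) Can triples achieve every slack above 3 deterministically with a cost that is nearly linear in $d$ and independent of $n$? (3) What is the cost exactly at the thresholds?
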